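\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\st}{\mathcal{S}}
\newcommand{\perm}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opnorm}{2\rightarrow2}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\begin{frontmatter}

\title{Phase transition of an unfolding network for analysis-based Compressed Sensing: learned frames need exponential redundancy to cross the Donoho--Tanner curve}
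\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unfolding networks for analysis-based Compressed Sensing learn a redundant frame after the measurement matrix has been drawn. The frame can therefore adapt to the matrix, and the known lower bounds for convex recovery do not apply. In this paper, we determine whether this freedom lowers the number of Gaussian measurements needed for sparse signals of unknown amplitudes. Unless the redundancy is exponential in the dimension $n$, it does not. At any sampling ratio below the Donoho--Tanner threshold of $\ell_1$-minimization, every analysis operator with at most $e^{cn}$ rows recovers a vanishing fraction of the sparse sign patterns, however it depends on the matrix. In the same range, the true loss per coordinate of the unfolding network ADMM-DAD on an explicit sparse distribution is at least an inverse polynomial in the redundancy ratio, the ratio of the frame bounds and a threshold factor, at every depth. Above the Donoho--Tanner threshold the loss can be made exponentially small, so the location of the transition is exact. Finally, the exponential scale is the right one: a Parseval frame with $e^{Cn}$ rows recovers all $k$-sparse vectors from $2k$ measurements.
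\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

\emph{Compressed Sensing} (CS) asks for the recovery of a structured signal $x\in\R^n$ from $m<n$ measurements $y=Ax$. For Gaussian $A$ and signals with $\epsilon n$ nonzero entries, $\ell_1$-minimization has a sharp phase transition. It succeeds if $m/n$ exceeds an explicit number $\psi(\epsilon)$, the \emph{Donoho--Tanner threshold}, and it fails if $m/n$ is smaller \cite{donoho}, \cite{dt}, \cite{almt}. Learned decoders are built in the hope of improving on such model-based methods.

Deep unfolding networks (DUNs) do so by turning the iterations of a solver into layers and learning the sparsifying transform. ADMM-DAD \cite{admmdad} unfolds the alternating direction method of multipliers (ADMM) for the penalty $\|\Phi x\|_1$, and learns a redundant analysis operator $\Phi\in\R^{N\times n}$. Kouni and Panagakis \cite{kp} bound its generalization error when the rows of $\Phi$ form a frame. Among their reasons for using a redundant operator is that fewer measurements may then be needed. They also conjecture that the frame property explains the network's advantage over a baseline with an orthogonal sparsifier.

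From the mathematical side, the work on such networks has mainly compared the true loss with the training loss \cite{kp}, \cite{istagen}, \cite{schnoor}, \cite{adv}; see \cite{survey} for a recent survey. These bounds do not say whether either loss can be small. Thus, they leave open the question that motivates the architecture: \emph{can a learned redundant frame recover sparse signals from fewer measurements than $\ell_1$-minimization, and how much redundancy does that take?}

The training setup of \cite{kp} makes this question different from the classical one. A single matrix $A$ is drawn first, and $\Phi$ is then fitted to that matrix. Since $\Phi$ has more entries than $A$, it can store all of $A$, together with the results of any precomputation. The sharp theory of convex recovery \cite{almt}, \cite{cm} requires the penalty to be independent of $A$. This requirement cannot simply be dropped, since we will see that some adapted frames do far better than $\ell_1$-minimization.

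In this paper, we answer the question for $m/n\to\delta$ and sparsity $k/n\to\epsilon$. Our contributions are the following.
\begin{enumerate}
\item If $\delta<\psi(\epsilon)$, then with high probability \emph{every} $\Phi$ with $N\leq e^{cn}$ rows recovers only a vanishing fraction of the $k$-sparse sign patterns (Theorem~\ref{exact}). There is no assumption on the entries or the conditioning of $\Phi$. The main tool is a single random vector in the kernel of $A$ which, on average, decreases $|\ip{\phi}{\cdot}|$ for all sparse rows $\phi$ at once (Section~\ref{descentsec}).
\item We prove a quantitative counterpart for the network itself (Theorem~\ref{risk}). If $\delta<\psi(\epsilon)$, there is an explicit distribution of $k$-sparse signals on which the true loss of ADMM-DAD is at least $n\chi^{-C}$, at every depth. Here $\chi\leq e^{cn}$ is the product of $N/n$, the ratio of the frame bounds and a factor measuring the soft threshold. If $\delta>\psi(\epsilon)$, a network with $\chi=4$ has exponentially small loss.
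\item Exponential redundancy removes the barrier. Whenever $m\geq2k$, a Parseval frame with $N\leq e^{Cn}$ rows recovers every $k$-sparse vector (Section~\ref{expsec}). Hence the number of rows needed jumps from at most $n$ to $e^{\Theta(n)}$ exactly at the Donoho--Tanner curve.
\end{enumerate}

\noindent\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\opnorm}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The set of vectors with at most $k$ nonzero entries is $\Sigma_k$. The rows of $\Phi\in\R^{N\times n}$ are $\phi_1,\dots,\phi_N$, and $F(x)=\|\Phi x\|_1$. The smallest and largest eigenvalues of $\Phi^T\Phi$ are $\alpha$ and $\beta$. We call $\Phi$ a \emph{frame} if $\alpha>0$, and a \emph{Parseval frame} if $\alpha=\beta=1$. We put $K=\ker A$ and let $P$ be the orthogonal projector onto $K$. The projection onto a closed convex set $\mathcal{C}$ is $\Pi_{\mathcal C}$. Soft thresholding, $\st_\tau(s)=\sgn(s)(|s|-\tau)_+$, acts entrywise on vectors, and $\prox_f(w)$ is the minimizer of $f+\frac12\|\cdot-w\|^2$. The letters $g$ and $\mathbf g$ denote a standard normal variable and vector. A \emph{Gaussian matrix} has i.i.d.\ centred normal entries of any positive variance. We fix $\delta,\epsilon\in(0,1)$ and, unless stated otherwise, take $m=\lfloor\delta n\rfloor$, $k=\lfloor\epsilon n\rfloor$ and $n$ sufficiently large. Positive constants $c,C$ depend only on $\delta,\epsilon$ and may change from line to line.

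\section{Background on analysis-based unfolding and phase transitions}
\label{background}

\subsection{Analysis-based CS: unfolding ADMM}

Analysis-based CS recovers $x$ by solving the generalized LASSO
\begin{equation}\label{genlasso}
\min_{x'\in\R^n}\ \tfrac12\|Ax'-y\|^2+\lambda\|\Phi x'\|_1,
\end{equation}
or its limit as $\lambda\to0$,
\begin{equation}\label{abp}
\min_{x'\in\R^n}\ \|\Phi x'\|_1\quad\text{subject to}\quad Ax'=y.
\end{equation}
We say that $x$ is \emph{recovered} if it is the unique solution of \eqref{abp} for $y=Ax$. Equivalently, $F(x+v)>F(x)$ for all $v\in K\setminus\{0\}$.

Let $\Phi$ be a frame, $\lambda,\rho>0$ and $\theta=\lambda/\rho$. Starting from $z^0=u^0=0$, ADMM \cite{boyd} for \eqref{genlasso} reads\footnote{The $z$-update is printed in \cite{kp} with $-u^j$. We use the standard sign, for which the iteration solves \eqref{genlasso}. This is also the form of ADMM-DAD in \cite{adv}.}
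\begin{equation}\label{admm}
\begin{split}
x^{j+1}&=(A^TA+\rho\Phi^T\Phi)^{-1}\big(A^Ty+\rho\Phi^T(z^j-u^j)\big),\\
z^{j+1}&=\st_\theta(\Phi x^{j+1}+u^j),\\
u^{j+1}&=u^j+\Phi x^{j+1}-z^{j+1}.
\end{split}
\end{equation}
ADMM-DAD with $L\geq1$ layers implements the decoder
\[
h(y)=\min\{1,B_{\mathrm{out}}/\|x^{L+1}\|\}\,x^{L+1},
\]
where $B_{\mathrm{out}}>0$ is a clipping level. Its \emph{true loss} under a signal distribution $\mathcal D$ is
\[
\mathcal L(h)=\E_{x\sim\mathcal D}\|h(Ax)-x\|^2.
\]
We measure the size of a network by
\begin{equation}\label{chi}
\chi=\frac Nn\cdot\frac\beta\alpha\cdot\Big(\frac{\theta}{\sqrt\beta}+\frac{\sqrt\beta}{\theta}\Big)\ \geq\ 2.
\end{equation}
Note that $L$ does not appear in \eqref{chi}. Replacing $(\Phi,\lambda,\rho)$ by $(\Phi/\sqrt\beta,\sqrt\beta\lambda,\beta\rho)$ changes neither $h$ nor $\chi$, so we may always assume $\beta=1$.

\subsection{The phase transition for a fixed sparsifier}

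The Donoho--Tanner threshold is
\begin{equation}\label{psi}
\psi(\epsilon)=\min_{\tau\geq0}\big\{\epsilon(1+\tau^2)+(1-\epsilon)\E\st_\tau(g)^2\big\}.
\end{equation}
It is continuous and nondecreasing on $(0,1)$. Differentiating in $\tau$ shows that the minimizer $\tau_*>0$ satisfies
\begin{equation}\label{taustar}
\epsilon\tau_*=(1-\epsilon)\E|\st_{\tau_*}(g)|.
\end{equation}
The \emph{statistical dimension} of a closed convex cone $\mathcal C\subset\R^n$ is $d(\mathcal C)=\E\|\Pi_{\mathcal C}\mathbf g\|^2$.

\begin{theorem}[{\cite[Theorems I, II and Section 4.3]{almt}}]\label{kinematic}
Let $A\in\R^{m\times n}$ be Gaussian and $t>0$.
\begin{enumerate}
\item[(i)] If $d(\mathcal C)\geq m+t\sqrt n$, then $\mathcal C\cap K\neq\{0\}$ with probability at least $1-4e^{-t^2/8}$.
\item[(ii)] If $m\geq n\psi(k/n)+t\sqrt n$, then any fixed $x\in\Sigma_k$ is recovered by $\Phi=I$ with probability at least $1-4e^{-t^2/8}$.
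\end{enumerate}
\end{theorem}

The transition was first described in terms of the faces of the cross-polytope, that is, of sign patterns \cite{donoho}, \cite{dt}. We use the same notion for general $\Phi$.

\begin{definition}\label{pattern}
A \emph{$k$-pattern} is a vector $\sigma\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries. It is \emph{recovered} if every $x$ with $\sgn(x)=\sigma$ is recovered.
\end{definition}

\section{Phase Transition Analysis of ADMM-DAD}
\label{mainsec}

For the lower bounds, we assume $\delta<\psi(\epsilon)$ and fix $\epsilon_0,\epsilon_1,\delta_1>0$ such that
\[
\epsilon_0+\epsilon_1<\epsilon,\qquad\delta<\delta_1<\psi(\epsilon_1).
\]
Throughout, $\xi\in\R^n$ is independent of $A$ and has i.i.d.\ entries. Each entry is uniform on $[-1,1]$ with probability $\epsilon_1$ and is zero otherwise. In Sections~\ref{permsec} and~\ref{descentsec}, $A$ is Gaussian with any number $m\leq\delta_1n$ of rows, and all estimates are uniform in $m$.

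\subsection{Moving inside the signed permutahedron}
\label{permsec}

For $a\in\R^n$, let $\perm(a)$ be the convex hull of the vectors $Qa$, where $Q$ ranges over the signed permutation matrices. We use two known facts.

\begin{enumerate}
\item[(P1)] We have $z\in\perm(a)$ if and only if $\sum_j(|z_j|-s)_+\leq\sum_j(|a_j|-s)_+$ for all $s\geq0$ \cite[Chapter 4]{moa}.
\item[(P2)] The map $(w,a)\mapsto w-\Pi_{\perm(a)}w$ is monotone and 1-Lipschitz in $w$, and it is 1-Lipschitz in $a$.
\end{enumerate}
The claims about $w$ in (P2) hold for every closed convex set. For the claim about $a$, we may assume $w_1\geq\dots\geq w_n\geq0$. Let $a^*$ be the nonincreasing rearrangement of $|a|$. By Moreau's decomposition, the map is the proximal mapping of the sorted $\ell_1$-norm with weights $a^*$. It equals the projection of $w-a^*$ onto the cone $\{z_1\geq\dots\geq z_n\geq0\}$ \cite[Section 2]{slope}, and $a\mapsto a^*$ is 1-Lipschitz.

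Our first lemma says that, below the threshold, $\xi$ has the same measurements as a vector that is smaller in every symmetric norm.

\begin{lemma}\label{major}
There is a constant $\eta\in(0,1)$ such that $\xi+K$ meets $(1-\eta)\perm(\xi)$ with probability tending to one as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $X$ be distributed as $\xi_1$ and independent of $g$. Let $\tau_*$ be the minimizer in \eqref{psi} for $\epsilon_1$. For $\tau>\tau_*$ and $B\geq2$, write $[\cdot]_B$ for clipping to $[-B,B]$ and put
\[
V=\begin{cases}[\st_\tau(g)]_B,&X=0,\\ -\tau\sgn X+[g]_B\one\{|X|\leq1-1/B\},&X\neq0.\end{cases}
\]
We have $g\st_\tau(g)=\st_\tau(g)^2+\tau|\st_\tau(g)|$. Together with \eqref{taustar}, this shows that $\E V^2$ and $\E gV$ both tend to $\psi(\epsilon_1)$ as $\tau\downarrow\tau_*$ and $B\to\infty$. Fix $\tau,B$ and $\delta_3>\delta_2>\delta_1$ such that $\E gV>\sqrt{\delta_3\E V^2}$. Then $|V|\leq B':=B+\tau$ and, by \eqref{taustar},
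\[
b:=\epsilon_1\tau-(1-\epsilon_1)\E|\st_\tau(g)|>0.
\]

Let $Z=X+tV$ with $0<tB'\leq1/(2B)$, and let $q_s(z)=(|z|-s)_+$. We claim that for small $t$,
\begin{equation}\label{stoploss}
\E q_s(Z)<\E q_s(X)\qquad\text{for all }s\in[0,1).
\end{equation}
If $X\neq0$, then $q_s(Z)-q_s(X)=tV\sgn(X)\one\{|X|>s\}$ unless $||X|-s|\leq tB'$. This exceptional event has probability at most $2tB'$, and on it the two sides differ by at most $2tB'$. Adding the contribution of $X=0$, we obtain
\[
\E q_s(Z)-\E q_s(X)\leq-t\epsilon_1\tau(1-s)+4t^2B'^2+t(1-\epsilon_1)\E|\st_\tau(g)|\,\one\{s\leq tB'\}.
\]
The right-hand side is at most $-tb+O(t^2)$ for $s\leq tB'$. It is at most $-t\epsilon_1\tau/(2B)+O(t^2)$ for $tB'<s\leq1-1/(2B)$. For larger $s$, $q_s(Z)$ and $q_s(X)$ vanish unless $|X|>1-1/B$, in which case $|Z|=|X|-t\tau$. This proves \eqref{stoploss}; we fix such a $t$.

We also have $|Z|\leq1-t\tau$. By continuity, the gap in \eqref{stoploss} is at least some $2\eta>0$ on $[0,1-t\tau]$. On this interval, therefore, $\E q_s(Z)\leq\E q_s((1-\eta)X)-\eta$. Build $\mathbf V\in\R^n$ entrywise from $(\xi,\mathbf g)$. The law of large numbers holds uniformly on this interval, because $q_s$ is 1-Lipschitz in $s$. By (P1), with probability tending to one,
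\[
\xi+t\mathbf V\in(1-\eta)\perm(\xi)\qquad\text{and}\qquad\ip{\mathbf g}{\mathbf V}>\sqrt{\delta_3n}\,\|\mathbf V\|.
\]
Let $\mathcal C$ be the cone generated by the polytope $(1-\eta)\perm(\xi)-\xi$. On the above event, $\mathbf V\in\mathcal C$ and thus $\|\Pi_{\mathcal C}\mathbf g\|^2\geq\delta_3n$. By Fubini's theorem, $d(\mathcal C)\geq\delta_2n$ with probability tending to one over $\xi$. By Theorem~\ref{kinematic}(i), $K$ then contains a nonzero element of $\mathcal C$ with probability tending to one. A positive multiple of that element lies in the polytope.
\end{proof}

\subsection{One descent direction for all compressible rows}
\label{descentsec}

To treat rows that depend on $A$, we select the kernel vector of Lemma~\ref{major} in a stable way. For $\mu\in(0,1]$, to be fixed below, define
\begin{equation}\label{vdef}
v(P,\xi)=\operatorname*{argmin}_{v\in\operatorname{ran}P}\Big\{\tfrac12\dist^2\big(\xi+v,(1-\eta)\perm(\xi)\big)+\tfrac\mu2\|v\|^2\Big\}.
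\end{equation}

\begin{lemma}\label{stable}
Fix orthogonal projectors $P,P'$, and let $v=v(P,\xi)$ and $v'=v(P',\xi)$. Then $\E_\xi v=0$ and, for all $\phi\in\R^n$,
\begin{equation}\label{moments}
\|\ip\phi v\|_{L^4}\leq C_\mu\|P\phi\|,\qquad\E_\xi\|v-v'\|^2\leq C_\mu\|P-P'\|_F^2,
\end{equation}
where $C_\mu$ depends only on $\mu$ and $\epsilon_1$.
\end{lemma}

\begin{proof}
Let $U(\xi,v)$ be the gradient in $v$ of the objective in \eqref{vdef}. By (P2), it is $\mu$-strongly monotone in $v$ and 2-Lipschitz in each argument. At the minimizer, $u=U(\xi,v)$ satisfies $Pu=0$.

First keep $P$ fixed, and let $(\bar u,\bar v)$ correspond to another vector $\bar\xi$. Then
\[
0=\ip{u-\bar u}{v-\bar v}\geq\mu\|v-\bar v\|^2-2\|\xi-\bar\xi\|\|v-\bar v\|.
\]
Hence $v$ and $u$ are Lipschitz functions of $\xi$, with constants depending only on $\mu$. They are odd, since $\perm(-\xi)=\perm(\xi)=-\perm(\xi)$. Moreover, we can realize $\xi_j=\st_{1-\epsilon_1}(\operatorname{erf}(g_j/\sqrt2))/\epsilon_1$, so $\xi$ is an odd Lipschitz function of $\mathbf g$. Gaussian concentration \cite[Theorem 5.2.2]{vershynin} now bounds the $L^4$-norms of $\ip\phi u$ and $\ip\phi v$ by $C_\mu\|\phi\|$. As $\ip\phi v=\ip{P\phi}v$, the first estimate follows.

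Next keep $\xi$ fixed, and let $u'=U(\xi,v')$. We have $P'(u-u')=(P'-P)u$ and $(I-P')(v-v')=(P-P')v$. Therefore,
\[
\mu\|v-v'\|^2\leq\ip{u-u'}{v-v'}=\ip{(P'-P)u}{v-v'}+\ip{u-u'}{(P-P')v}.
\]
Since $\|u-u'\|\leq2\|v-v'\|$, we get $\mu\|v-v'\|\leq\|(P-P')u\|+2\|(P-P')v\|$. The second estimate follows by applying the moment bounds for $u$ and $v$ to each row of $P-P'$.
\end{proof}

We will need the absolute value as well as its Gaussian smoothings
\[
\Gamma_r(s)=\E|rg+s|-\E|rg|,\qquad\gamma_r=(1+r)\Gamma_r,\qquad r\geq0.
\]
These functions are even and convex, and $\Gamma_0(s)=|s|$. From $\Gamma_r'(s)=\Prob(|rg|\leq s)$ for $s>0$, we obtain
\begin{equation}\label{gammabounds}
|\gamma_r'(s)|\leq1+|s|,\qquad\gamma_r(s)\geq\tfrac14\min\{s^2,1\}.
\end{equation}
Following Rudelson and Vershynin \cite{rv}, we call a unit vector \emph{$\nu$-compressible} if it is within distance $\nu$ of a vector with at most $\nu n$ nonzero entries.

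\begin{proposition}\label{descent}
There are constants $\mu,\nu,c_1>0$ such that, with probability at least $1-e^{-\nu n}$ over $A$, the vector $v=v(P,\xi)$ satisfies
\begin{equation}\label{descentineq}
\E_\xi\big[\Gamma_r(\ip\phi{\xi+v})-\Gamma_r(\ip\phi\xi)\big]\leq-\frac{c_1}{1+r}
\end{equation}
for all $\nu$-compressible unit vectors $\phi$ and all $r\geq0$.
\end{proposition}

\begin{proof}
Let $H(P,\phi,r)$ be $1+r$ times the left-hand side of \eqref{descentineq}. We first fix a unit vector $\phi$ and $r\geq0$.

\emph{Step 1: averaging over $A$.} Write $\xi+v=z+e$, where $z$ is the projection of $\xi+v$ onto $(1-\eta)\perm(\xi)$. Then $\|z\|^2\leq n$. Comparison with $v=0$ in \eqref{vdef} gives $\|e\|^2\leq n$. On the event of Lemma~\ref{major}, some vector of $K$ with norm at most $2\sqrt n$ makes the distance in \eqref{vdef} vanish, so $\|e\|^2\leq4\mu n$. Hence $\E\|e\|^2\leq5\mu n$ for large $n$, where $\E$ is over both $A$ and $\xi$.

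For every signed permutation $Q$, the pair $(QPQ^T,Q\xi)$ has the law of $(P,\xi)$. So $(Qz,Qe)$ has the law of $(z,e)$. In particular, $\E\ip\phi z^2\leq1$ and $\E\ip\phi e^2\leq\min\{1,5\mu\}$. By \eqref{gammabounds} and the Cauchy--Schwarz inequality,
\[
\E\gamma_r(\ip\phi{\xi+v})\leq\E\gamma_r(\ip\phi z)+3\sqrt{5\mu}.
\]
Let $\Psi(w)$ be the average of $\gamma_r(\ip\phi{Qw})$ over all $Q$. This function is convex, invariant under signed permutations and zero at the origin. Thus $\Psi(z)\leq(1-\eta)\Psi(\xi)$, and
\[
\E\gamma_r(\ip\phi z)=\E\Psi(z)\leq(1-\eta)\E\gamma_r(\ip\phi\xi).
\]
We have $\E\ip\phi\xi^2=\epsilon_1/3$ and $\E\ip\phi\xi^4\leq3$. The Paley--Zygmund inequality and \eqref{gammabounds} give $\E\gamma_r(\ip\phi\xi)\geq c$. We can therefore fix $\mu$ and $c_1$, independently of $\phi$ and $r$, so that $\E H(P,\phi,r)\leq-4c_1$.

\emph{Step 2: concentration.} By \eqref{moments}, \eqref{gammabounds} and the Cauchy--Schwarz inequality, $H$ is $C$-Lipschitz in $P$ for the Frobenius norm. Write $P=OP_0O^T$, with $P_0$ fixed and $O$ uniform in $SO(n)$. A $C$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $2e^{-cnt^2}$ \cite[Theorem 5.2.7]{vershynin}. Hence
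\begin{equation}\label{conc}
\Prob\big(H(P,\phi,r)>-3c_1\big)\leq2e^{-c'n},
\end{equation}
with $c'>0$ independent of $\phi$ and $r$.

\emph{Step 3: uniformity.} By \eqref{gammabounds}, the functions $\gamma_r(s)/(1+s^4)$ are equicontinuous and vanish uniformly at infinity, so they form a totally bounded set in the supremum norm. The fourth moments of $\ip\phi\xi$ and $\ip\phi{\xi+v}$ are bounded. Hence there is a finite set of values of $r$, independent of $n$, such that any $r$ can be replaced by one of them while changing $H$ by at most $c_1$.

As in Step 2, $H$ is $C$-Lipschitz in $\phi$ on the unit sphere. The $\nu$-compressible vectors are covered by $(3e/\nu^2)^{\nu n}$ balls of radius $3\nu$ with unit centres. Choose $\nu<c'/4$ so small that $3C\nu\leq c_1$ and $(3e/\nu^2)^\nu\leq e^{c'/2}$. A union bound in \eqref{conc} over both nets completes the proof.
\end{proof}

From now on, $\mu,\nu,c_1$ are fixed as in Proposition~\ref{descent}.

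\subsection{Exact recovery with subexponential redundancy}
\label{exactsec}

Inequality \eqref{descentineq} cannot hold for all rows, since its left-hand side vanishes on the row space of $A$. We remove the dense rows by adding a much larger sparse component to the signal, near which they act linearly. To get a vanishing success rate, we also use Friedgut's junta theorem. Call a coordinate \emph{pivotal} for $f$ at $\sigma$ if changing only that coordinate of $\sigma$ can change $f(\sigma)$.

\begin{theorem}[{\cite{friedgut}, \cite[Section 10.3]{odonnell}}]\label{junta}
Let $\Omega$ be a finite probability space whose atoms have mass at least $q>0$. Let $f:\Omega^n\to\{0,1\}$ have at most $I$ pivotal coordinates in expectation. For every $\omega>0$, $f$ agrees outside a set of measure at most $\omega$ with a function of at most $J_0(q,I,\omega)$ coordinates.
\end{theorem}

\begin{theorem}\label{exact}
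Let $\delta<\psi(\epsilon)$ and let $A\in\R^{m\times n}$ be Gaussian. There is $c=c(\delta,\epsilon)>0$ such that, for every $p>0$ and all $n\geq n_0(\delta,\epsilon,p)$, the following holds with probability at least $1-e^{-cn}$. Every matrix $\Phi\in\R^{N\times n}$ with $N\leq e^{cn}$ recovers less than a fraction $p$ of the $k$-patterns.
\end{theorem}

\begin{proof}
By a union bound, with probability at least $1-e^{-cn}$, the conclusion of Proposition~\ref{descent} holds for every matrix obtained from $A$ by deleting at most $\sqrt n$ columns. Fix such an $A$, and suppose that some $\Phi$ recovers at least a fraction $p$ of the $k$-patterns.

\emph{Step 1: a monotone family.} Let $\mathcal G$ consist of the recovered $k$-patterns and of all patterns obtained from them by setting entries to zero. Call a vector with support $S$ \emph{generic} if it is orthogonal only to those rows of $\Phi$ that vanish on $S$. Almost every vector with a given pattern is generic. Each $\sigma\in\mathcal G$ has two properties.
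\begin{enumerate}
\item[(a)] If $\sgn(x)=\sigma$, then $F(x+w)\geq F(x)$ for all $w\in K$.
\item[(b)] No $w\in K\setminus\{0\}$ is orthogonal to all rows that vanish on the support of $\sigma$.
\end{enumerate}
Property (a) follows by continuity. If (b) failed, we could take a generic $x$ whose pattern is a recovered extension of $\sigma$. Then $t\mapsto F(x+tw)$ would be affine near $0$, so $x$ would not be recovered.

\emph{Step 2: amplification.} Let $\pi_t$ be the law on $\{0,\pm1\}^n$ with independent entries, equal to $1$ and to $-1$ with probability $t/2$ each. Put $\epsilon_2=1-(1-\epsilon_0)(1-\epsilon_1)$ and $\epsilon_3=\epsilon_0+\epsilon_1$, so that $\epsilon_2<\epsilon_3<\epsilon$. For $j\leq k$, a uniform $j$-pattern is obtained by erasing random entries of a uniform $k$-pattern. Hence $\pi_t(\mathcal G)\geq p/2$ for all $t\leq\epsilon_3$.

Let $f=\one_{\mathcal G}$, and let $\sigma^{j\to a}$ be $\sigma$ with its $j$th entry set to $a$. Then
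\[
-\frac{d}{dt}\pi_t(\mathcal G)=\sum_{j=1}^n\E_{\pi_t}\Big[f(\sigma^{j\to0})-\tfrac12f(\sigma^{j\to1})-\tfrac12f(\sigma^{j\to-1})\Big].
\]
Each bracket is nonnegative, and it is at least $1/2$ when $j$ is pivotal. So for some $t\in[\epsilon_2,\epsilon_3]$, the expected number of pivotal coordinates is at most $2/(\epsilon_3-\epsilon_2)$.

Let $\omega\in(0,1/4)$ be a constant to be chosen. By Theorem~\ref{junta}, there is a function $f'$, depending on a set $J$ of boundedly many coordinates, with $\pi_t(f\neq f')\leq\omega p/4$. Then $\pi_t(f'=1)\geq p/4$ and $\pi_t(f=0\mid f'=1)\leq\omega$. So, given some value of $\sigma_J$, the family $\mathcal G$ has conditional probability at least $1-\omega$. This probability can only increase if we replace that value by $0$ and $t$ by $\epsilon_2$. Thus
\begin{equation}\label{amplified}
\pi_{\epsilon_2}(\mathcal G\mid\sigma_J=0)\geq1-\omega.
\end{equation}
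For large $n$ we have $|J|\leq\sqrt n$. From now on, we consider only vectors vanishing on $J$, and delete the columns $J$ from $A$ and $\Phi$. The new dimension is $n'=n-|J|>m$, and (a) and (b) remain true for the new kernel $K\neq\{0\}$.

\emph{Step 3: removing the dense rows.} In dimension $n'$, draw $\sigma^0\sim\pi_{\epsilon_0}$ independently of $\xi$, and let $S_0$ be its support. Let $\sigma$ equal $\sigma^0$ on $S_0$ and $\sgn(\xi)$ elsewhere, so that $\sigma\sim\pi_{\epsilon_2}$. The probability that some row with more than $\nu n'$ nonzero entries vanishes on $S_0$ is at most $N(1-\epsilon_0)^{\nu n'}$. This is less than $1/4$ if $N\leq e^{cn}$ and $c$ is small. By \eqref{amplified} and Markov's inequality, we can therefore fix $\sigma^0$ such that $\Prob_\xi(\sigma\notin\mathcal G)\leq2\omega$ and such that all rows indexed by
\[
I_0=\{i:\phi_i\text{ vanishes on }S_0\}
\]
have at most $\nu n'$ nonzero entries. In particular, $\sigma^0\in\mathcal G$.

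Take a generic $x^0$ with pattern $\sigma^0$, and put
\[
F_0(w)=\sum_{i\in I_0}|\ip{\phi_i}w|,\qquad b=\sum_{i\notin I_0}\sgn(\ip{\phi_i}{x^0})\phi_i,\qquad M=\sum_{i\in I_0}\|\phi_i\|.
\]
By (b), $M>0$. For every $w$ and all sufficiently small $t>0$,
\begin{equation}\label{local}
F(x^0+tw)=F(x^0)+t\big(\ip bw+F_0(w)\big).
\end{equation}
Applying (a) at $x^0$ shows that $|\ip bw|\leq F_0(w)$ for $w\in K$.

\emph{Step 4: the contradiction.} Let $v=v(P,\xi)$ and
\[
Y=\ip bv+F_0(\xi+v)-F_0(\xi).
\]
For small $t>0$, the vector $x^0+t\xi$ has pattern $\sigma$. By (a) and \eqref{local}, $Y\geq0$ whenever $\sigma\in\mathcal G$, so $\Prob(Y<0)\leq2\omega$. On the other hand, $\E v=0$, and \eqref{descentineq} with $r=0$ gives $\E Y\leq-c_1M$. Finally, $|Y|\leq2F_0(v)$, so $\|Y\|_{L^2}\leq CM$ by \eqref{moments}. Altogether,
\[
c_1M\leq\E\big[|Y|\one\{Y<0\}\big]\leq CM\sqrt{2\omega}.
\]
Since $c_1$ and $C$ do not depend on $\omega$, this is false for small $\omega$.
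\end{proof}

\subsection{Mixing scales}
\label{scalesec}

The limit $t\to0$ in \eqref{local} gives no control on the size of the error. For a quantitative bound, we let the large component be Gaussian and we randomize the scales.

\begin{definition}\label{data}
Let $\zeta\in\R^n$ have i.i.d.\ entries, each standard normal with probability $\epsilon_0$ and zero otherwise. Let $a,t$ be uniform on $[0,1]$, with $a,t,\zeta,\xi$ independent, and put $x^\circ=a\zeta+t\xi$. Let
\[
\mathcal X=\{x\in\Sigma_k:\|x\|\leq2\sqrt n\}.
\]
We define $\mathcal D_*$ to be the law of $x^\circ\one\{x^\circ\in\mathcal X\}$.
\end{definition}

The law $\mathcal D_*$ does not depend on $A$. Chernoff bounds give $\Prob(x^\circ\notin\mathcal X)\leq e^{-cn}$. We now combine the two kernel vectors
\[
v_1=v(P,\xi),\qquad v_2=-P\xi.
\]
The first decreases the compressible rows, and the second decreases the rows that are smoothed by $\zeta$. We spread the second over many scales, so that it does not undo the effect of the first.

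\begin{proposition}\label{mix}
Let $A$ satisfy the conclusion of Proposition~\ref{descent}, and let $e^{-cn}\leq\omega\leq1/2$. There are functions $W_1,W_2:[0,1]\to[0,\omega^{-C}]$ such that, for all $\phi\in\R^n$ and $a\in[1/2,1]$,
\begin{multline}\label{mixineq}
\sum_{l=1}^2\int_0^1W_l(t)\,\E_{\zeta,\xi}\Big[|\ip\phi{a\zeta+t\xi+tv_l}|-|\ip\phi{a\zeta+t\xi}|\Big]dt\\
\leq-c\|P\phi\|+C\omega\|\phi\|.
\end{multline}
\end{proposition}

\begin{proof}
Assume $\|\phi\|=1$ and put $p=\|P\phi\|$. Given the support $S$ of $\zeta$, the variable $\ip\phi{a\zeta}$ is normal with standard deviation $r=a\|\phi_S\|\in[0,1]$. The conditional expectation of the bracket in \eqref{mixineq} is therefore $t^2d_l(t,r)$, where
\[
d_l(t,r)=t^{-2}\,\E_\xi\big[\Gamma_r(t\ip\phi{\xi+v_l})-\Gamma_r(t\ip\phi\xi)\big].
\]
Note that $t^{-2}\Gamma_r(ts)=\gamma_{r/t}(s)/(t+r)$. By \eqref{moments}, \eqref{gammabounds} and \eqref{descentineq},
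\begin{equation}\label{dbounds}
|d_l(t,r)|\leq\frac{C_1p}{t+r},\qquad\text{and}\qquad d_1(t,r)\leq-\frac{c_1}{t+r}\ \text{ for $\nu$-compressible $\phi$}.
\end{equation}
For $r>0$, we have $\Gamma_r''(s)=\sqrt{2/\pi}\,e^{-s^2/(2r^2)}/r$, whence $0\leq s^2/(\sqrt{2\pi}r)-\Gamma_r(s)\leq s^4/r^3$. As $\E\ip\phi{\xi+v_2}^2=(1-p^2)\epsilon_1/3$, this gives
\begin{equation}\label{quad}
d_2(t,r)\leq-\frac{c_2p^2}{r}+\frac{3t^2}{r^3}.
\end{equation}
If $\phi$ is $\nu$-compressible, then \eqref{dbounds} forces $p\geq c_1/C_1$. So there is $c_3\in(0,1)$ such that, for these $\phi$,
\begin{equation}\label{smallt}
d_2(t,r)\leq-c_3/r\qquad\text{whenever }t\leq c_3r.
\end{equation}

Put $\kappa=\min\{1/2,c_3^2/(2C_1)\}$. For a constant $b\in(0,1]$ and a number $t_0\in(0,\omega)$, both chosen below, let
\[
\Theta(r)=\frac1{t_0}\int_{t_0}^{2t_0}d_1(t,r)\,dt+b\,I(r),\qquad I(r)=\int_{t_0}^{\omega}\Big(\frac t{t_0}\Big)^\kappa d_2(t,r)\,\frac{dt}t.
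\]
The left-hand side of \eqref{mixineq} equals $\E_S\Theta(r)$ if we take $W_1(t)=t_0^{-1}t^{-2}$ on $[t_0,2t_0]$ and $W_2(t)=b(t/t_0)^\kappa t^{-3}$ on $[t_0,\omega]$, with both functions zero elsewhere. They are bounded by $t_0^{-3}$.

\emph{Compressible rows.} We claim that $I(r)\leq C/(t_0+r)$. If $c_3r\leq t_0$, then \eqref{dbounds} gives $I(r)\leq2C_1/t_0$, which suffices. If $c_3r\geq\omega$, then $I(r)\leq0$ by \eqref{smallt}. Otherwise we split the integral at $c_3r$. With $R=(c_3r/t_0)^\kappa$, the bounds \eqref{smallt} and \eqref{dbounds} give
\[
I(r)\leq-\frac{c_3}r\cdot\frac{R-1}\kappa+\frac{2C_1R}{c_3r}\leq\frac{c_3}{\kappa r}.
\]
This proves the claim, since $r>t_0$ in this case. The first term of $\Theta(r)$ is at most $-c_1/(2t_0+2r)$. We can thus fix $b$, independently of $t_0$ and $\omega$, so that
\[
\Theta(r)\leq-\frac{c_1}{4(t_0+r)}\leq-\frac{c_1}8\qquad\text{for all }r\in[0,1].
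\]

\emph{The remaining rows.} Choose $t_0=\omega(1+\kappa/(b\omega))^{-1/\kappa}$. Then $t_0\geq\omega^C$ and
\[
b\int_{t_0}^\omega\Big(\frac t{t_0}\Big)^\kappa\frac{dt}t=\frac1\omega.
\]
Suppose that $\phi$ is not $\nu$-compressible. Its entries of modulus at most $(\nu n)^{-1/2}$ have total energy at least $\nu^2$, while those of modulus below $\nu(2n)^{-1/2}$ have energy at most $\nu^2/2$. So at least $\nu^3n/2$ entries have modulus at least $\nu(2n)^{-1/2}$, as in \cite{rv}. By a Chernoff bound, there is $c_4>0$ such that $r\geq c_4$ outside an event of probability at most $e^{-c_4n}$. For $r\in[c_4,1]$, \eqref{dbounds} and \eqref{quad} give
\[
\Theta(r)\leq Cp-c_2p^2/\omega+C\omega\leq-p+C'\omega.
\]
For all $r$, \eqref{dbounds} gives $\Theta(r)\leq C/t_0$. Hence $\E_S\Theta(r)\leq-p/2+C'\omega+Ce^{-c_4n}/t_0$. The last term is at most $C\omega$ if $\omega\geq e^{-cn}$ and $c$ is small.
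\end{proof}

\subsection{Deep and shallow decoders}
\label{depthsec}

We show that a deep network almost minimizes $F$ along $K$, and that a shallow network is almost linear on small signals. In this subsection $A$ is arbitrary, $\Phi$ is a frame with $\beta=1$, and $y=Ax$.

We use the Douglas--Rachford form of \eqref{admm}. Let $f_1(\Phi x')=\|Ax'-y\|^2/(2\rho)$, with $f_1=+\infty$ off the range of $\Phi$. Let $f_2=\theta\|\cdot\|_1$ and $f=f_1+f_2$. Put $p^j=\Phi x^j$ and $w^j=z^j+u^j$. Then
\[
z^j=\st_\theta(w^j),\qquad u^j\in\partial f_2(z^j),\qquad p^{j+1}=\prox_{f_1}(z^j-u^j),
\]
and $w^{j+1}=p^{j+1}+u^j=T(w^j)$, where
\[
T(w)=w-\st_\theta(w)+\prox_{f_1}(2\st_\theta(w)-w).
\]
The map $T$ is firmly nonexpansive, and $x^j$ converges to a solution of \eqref{genlasso} \cite{lm}, \cite{eb}. The usual rates depend on the norm of a fixed point of $T$. The next lemma avoids this quantity, which keeps our final bound free of additional powers of $n$.

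\begin{lemma}\label{deep}
For every $\hat x$ on the segment $[0,x^{L+1}]$ and every $v\in K$,
\[
F(\hat x+v)-F(\hat x)\geq-9L^{-1/4}\big(\|x\|+\theta\sqrt N\big)\big(\|v\|/\theta+2\sqrt N\big).
\]
\end{lemma}

\begin{proof}
Put $G=\theta\sqrt N$, so that $f_2$ is $G$-Lipschitz and $\|u^j\|\leq G$. Let $\Delta^j=w^{j+1}-w^j=p^{j+1}-z^j$ and $D_j=\|\Delta^j\|$. Firm nonexpansiveness gives
\begin{equation}\label{firm}
D_{j+1}^2+\|\Delta^{j+1}-\Delta^j\|^2\leq D_j^2.
\end{equation}
We have $-\Delta^j-u^j\in\partial f_1(p^{j+1})$ and $u^j\in\partial f_2(z^j)$. Adding the two subgradient inequalities, we get, for all $p\in\R^N$,
\begin{equation}\label{subgrad}
f(p)\geq f(p^{j+1})-\ip{\Delta^j}{p-p^{j+1}}-2GD_j.
\end{equation}

Let $q=\lfloor L^{1/4}\rfloor$ and $j\geq q$. For $j-q<i\leq j$, \eqref{firm} implies $D_i\geq D_j$ and $\|\Delta^j-\Delta^i\|^2\leq q(D_{j-q}^2-D_j^2)$. Therefore
\[
\ip{\Delta^j}{\Delta^i}\geq D_j^2-\tfrac q2(D_{j-q}^2-D_j^2).
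\]
Apply \eqref{subgrad} with $p=p^{j+1-q}$, and note that
\[
p^{j+1}-p^{j+1-q}=\sum_{i=j-q+1}^j\Delta^i-(u^j-u^{j-q}).
\]
For $\mathcal E_j=f(p^{j+1})+q^2D_j^2/2\geq0$, this yields
\begin{equation}\label{energy}
\mathcal E_{j-q}-\mathcal E_j\geq qD_j^2-4GD_j\geq qD_j^2/2-8G^2/q.
\end{equation}
Since $p^1=\prox_{f_1}(0)$ and $f_1(\Phi x)=0$, we have $f_1(p^1)+\|p^1\|^2/2\leq\|x\|^2/2$. In particular, $D_0=\|p^1\|\leq\|x\|$ and $\mathcal E_0\leq q^2(\|x\|+G)^2$. Summing \eqref{energy} over $j=q,2q,\dots,q^4$ gives
\[
D_L^2\leq D_{q^4}^2\leq2\mathcal E_0/q^4+16G^2/q^2\leq18(\|x\|+G)^2/q^2.
\]
Hence $D_L\leq9L^{-1/4}(\|x\|+G)$.

Finally, $f_1(p^{L+1}+\Phi v)=f_1(p^{L+1})$ for $v\in K$. So \eqref{subgrad} gives
\[
F(x^{L+1}+v)-F(x^{L+1})\geq-D_L\big(\|v\|/\theta+2\sqrt N\big).
\]
For $\hat x=sx^{L+1}$ with $s\in(0,1]$, apply this to $v/s$ and multiply by $s$. The case $\hat x=0$ is trivial.
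\end{proof}

\begin{lemma}\label{shallow}
There is a subspace $E\subset\R^n$ of dimension at most $m$, depending only on $A$ and the network, with the following property. If $x$ has i.i.d.\ symmetric entries with $\E x_1^4\leq s^4$, then
\[
\|\dist(x^{L+1},E)\|_{L^2}\leq\frac{6s^2L^3\sqrt n}{\theta\sqrt\alpha}.
\]
\end{lemma}

\begin{proof}
The map $\tilde T(w)=w+\prox_{f_1}(-w)$ is nonexpansive in $w$ and linear in $(y,w)$. Let $\tilde w^0=0$ and $\tilde w^{j+1}=\tilde T(\tilde w^j)$. Each increment has norm at most $\|p^1\|\leq\|x\|$. So $\tilde w^j=M_jx$ for a matrix $M_j$ with $\|M_j\|_{\opnorm}\leq j$. Define $\tilde x$ by $\Phi\tilde x=\prox_{f_1}(-\tilde w^L)$, and let $E$ be the range of the linear map $y\mapsto\tilde x$.

We have $\|T(w)-\tilde T(w)\|\leq3\|\st_\theta(w)\|$, so $\|w^L-\tilde w^L\|\leq3\sum_{j<L}\|\st_\theta(\tilde w^j)\|$. As $\prox_{f_1}$ and $2\st_\theta-I$ are nonexpansive,
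\[
\sqrt\alpha\,\|x^{L+1}-\tilde x\|\leq\|w^L-\tilde w^L\|+2\|\st_\theta(\tilde w^L)\|\leq3\sum_{j=1}^L\|\st_\theta(M_jx)\|.
\]
Let $M_{j,i}$ be the rows of $M_j$. Since $|\st_\theta(u)|\leq u^2/\theta$,
\[
\E\|\st_\theta(M_jx)\|^2\leq\frac{3s^4}{\theta^2}\sum_{i=1}^N\|M_{j,i}\|^4\leq\frac{3s^4}{\theta^2}\|M_j\|_{\opnorm}^2\|M_j\|_F^2\leq\frac{3s^4L^4n}{\theta^2}.
\]
The claim follows from Minkowski's inequality.
\end{proof}

\subsection{True loss bounds}
\label{risksec}

We can now locate the phase transition of the network. Recall $\chi$ from \eqref{chi}, and $\mathcal X$, $\mathcal D_*$ from Definition~\ref{data}.

\begin{theorem}\label{risk}
Let $A\in\R^{m\times n}$ be Gaussian, with $m=\lfloor\delta n\rfloor$, $k=\lfloor\epsilon n\rfloor$ and $n\geq n_0(\delta,\epsilon)$.
\begin{enumerate}
\item[(i)] Let $\delta<\psi(\epsilon)$ and $\mathcal D=\mathcal D_*$. With probability at least $1-e^{-cn}$,
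\[
\mathcal L(h)\geq n\,\chi^{-C}
\]
holds simultaneously for all depths $L$, all $\lambda,\rho,B_{\mathrm{out}}>0$ and all frames $\Phi$ such that $\chi\leq e^{cn}$.
\item[(ii)] Let $\delta>\psi(\epsilon)$, and let $\mathcal D$ be any fixed distribution on $\mathcal X$. With probability at least $1-e^{-cn}$, some network with $\chi=4$ satisfies $\mathcal L(h)\leq e^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A$ satisfy the conclusion of Proposition~\ref{descent}, and assume $\beta=1$. Since $\chi\geq2$, constant factors can be absorbed into powers of $\chi$. Let $e(x)$ be the distance from $x$ to the segment $[0,x^{L+1}]$, computed for $y=Ax$. Then $e(x)\leq\|h(Ax)-x\|$ and $e(x)\leq\|x\|$, so
\[
\mathcal L(h)\geq\E e(x^\circ)^2-\E\big[\|x^\circ\|^2\one\{x^\circ\notin\mathcal X\}\big]\geq\E e(x^\circ)^2-Cne^{-c'n}.
\]
As $\chi\leq e^{cn}$ with $c$ as small as we wish, it suffices to prove $\E e(x^\circ)^2\geq n\chi^{-C}$.

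\emph{Deep networks.} We have $\sum_i\|\phi_i\|\leq\sqrt{Nn}\leq n\sqrt\alpha\,\chi$. Also, $\sum_i\|P\phi_i\|$ is at least the nuclear norm of $\Phi P$, which is at least $\sqrt\alpha(n-m)$. Take $\omega=c''/\chi$ with $c''$ small, and sum \eqref{mixineq} over the rows of $\Phi$. For all $a\in[1/2,1]$, we obtain
\begin{equation}\label{gap}
\sum_{l=1}^2\int_0^1W_l(t)\,\E\big[F(a\zeta+t\xi+tv_l)-F(a\zeta+t\xi)\big]dt\leq-\frac{cn}\chi,
\end{equation}
where $0\leq W_l\leq\chi^C$. On the other hand, $F$ is $\sqrt N$-Lipschitz. Lemma~\ref{deep}, applied at the point of the segment nearest to $x$, gives for every $v\in K$
\[
F(x+v)-F(x)\geq-2\sqrt N\,e(x)-9L^{-1/4}\big(\|x\|+\theta\sqrt N\big)\big(\|v\|/\theta+2\sqrt N\big).
\]
Take $x=a\zeta+t\xi$ and $v=tv_l$. Both have expected squared norm at most $Cn$, so the last term has expected size at most $C\chi nL^{-1/4}$. Insert this in \eqref{gap} and integrate over $a\in[1/2,1]$. The result is
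\[
n\leq\chi^{C}\big(\sqrt n\,\E e(x^\circ)+nL^{-1/4}\big).
\]
Hence there is a constant $C_2$ such that $\E e(x^\circ)\geq\sqrt n\,\chi^{-C}$ whenever $L\geq\chi^{C_2}$.

\emph{Shallow networks.} Let $L<\chi^{C_2}$. Condition on values $a,t\in[s/2,s]$, where $s\leq1$. The entries of $x^\circ$ are then i.i.d.\ and symmetric, with variance at least $cs^2$ and fourth moment at most $Cs^4$. For the subspace $E$ of Lemma~\ref{shallow}, we have $e(x)\geq\dist(x,E)-\dist(x^{L+1},E)$. Therefore, conditionally,
\[
\|e(x^\circ)\|_{L^2}\geq cs\sqrt{n-m}-Cs^2\chi^{3C_2+1}\sqrt n.
\]
For $s=\chi^{-C_3}$ with $C_3$ large, this is at least $c's\sqrt n$. The event $a,t\in[s/2,s]$ has probability $s^2/4$, so $\E e(x^\circ)^2\geq cs^4n$. This proves (i).

(ii) Take $\Phi=[I;I]/\sqrt2$, $\lambda=\rho$ and $B_{\mathrm{out}}=2\sqrt n$, so that $\chi=4$. As $L\to\infty$, $x^{L+1}$ converges to a solution $x_\lambda$ of \eqref{genlasso}. It satisfies $F(x_\lambda)\leq F(x)$ and $\|A(x_\lambda-x)\|^2\leq2\lambda F(x)$. Hence $x_\lambda\to x$ as $\lambda\to0$ whenever $x$ is recovered. By bounded convergence,
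\begin{equation}\label{limit}
\limsup_{\lambda=\rho\to0}\ \lim_{L\to\infty}\mathcal L(h)\leq16n\,\Prob_{x\sim\mathcal D}(x\text{ is not recovered}).
\end{equation}
By Theorem~\ref{kinematic}(ii), the expectation over $A$ of the last probability is at most $4e^{-cn}$. Markov's inequality completes the proof.
\end{proof}

\begin{remark}
Part (i) holds for all networks at once, so it applies to every training algorithm and every number of training samples. If $\chi$ stays bounded as $n\to\infty$, the relative mean-squared error stays bounded away from zero. Theorems~\ref{exact} and~\ref{risk} also hold for sparsity in any fixed orthonormal basis $D$, by passing to $(AD,\Phi D)$.
\end{remark}

\begin{remark}
Every exact solution of \eqref{genlasso} or \eqref{abp}, for any $\lambda$ and any noisy $y$, lies in $\mathcal M=\{x':F(x'+v)\geq F(x')\text{ for all }v\in K\}$. The argument for deep networks applies with $e(x)=\dist(x,\mathcal M)$ and without the term in $L^{-1/4}$. So these decoders obey the bound of part (i) with $\chi$ replaced by $2N\beta/(n\alpha)$.
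\end{remark}

\subsection{Exponential redundancy suffices}
\label{expsec}

We finally show that the restriction on $N$ in Theorem~\ref{exact} is of the right order. The construction works for any finite union of subspaces. Injectivity of $A$ on the union, which every decoder needs \cite{ludo}, is the only requirement.

\begin{theorem}\label{construct}
Let $\Sigma=V_1\cup\dots\cup V_J$ be a union of subspaces of $\R^n$. Let $A\in\R^{m\times n}$, $m<n$, satisfy $\|A\|_{\opnorm}\leq1$ and $\|A(x-x')\|\geq\gamma\|x-x'\|$ for all $x,x'\in\Sigma$, where $\gamma\in(0,1]$. Then there is a Parseval frame with $N\leq CJ^4n^5\gamma^{-6}$ rows that recovers every $x\in\Sigma$. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $\omega=\gamma/(8J\sqrt n)$ and $M=\lceil C_0Jn^3\omega^{-2}\gamma^{-4}\rceil$, with $C_0$ a large absolute constant. There are $a_1,\dots,a_M\in\R^m$ such that $\sum_l\|a_l\|^2\leq4mM$ and
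\begin{equation}\label{slabs}
\#\{l:|\ip{a_l}u|\leq\omega\}\leq2\omega M\qquad\text{for all unit }u\in\R^m.
\end{equation}
Indeed, draw the $a_l$ as independent standard normal vectors. Each slab in \eqref{slabs} has probability at most $\omega$. The expected uniform deviation of the empirical measure over half-spaces is at most $C\sqrt{m/M}$ \cite[Theorem 8.3.23]{vershynin}. By Markov's inequality, both conditions hold with positive probability.

Let $Q_j$ and $Q_j'$ be the orthogonal projectors onto $V_j^\perp$ and $(AV_j)^\perp$, and define
\[
F_1(x)=\frac1M\sum_{j=1}^J\sum_{l=1}^M\sum_{i=1}^n\max\Big\{\frac{|\ip{a_l}{Q_j'Ax}|}{\omega\gamma},\ |(Q_jx)_i|\Big\}.
\]
Since $2\max\{|s|,|t|\}=|s+t|+|s-t|$, we have $F_1(x)=\|\Phi_1x\|_1$ for a matrix $\Phi_1$ with $2JMn$ rows. Moreover,
\[
\|\Phi_1\|_F^2\leq\frac{Jn}{2M^2}\Big(\frac{4mM}{\omega^2\gamma^2}+M\Big)\leq\beta_0:=\frac{\gamma^2}{64n}.
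\]

Let $x\in V_{j_0}$ and $v\in K$. The terms with $j=j_0$ vanish at $x$, and at $x+v$ they contribute $\|Q_{j_0}v\|_1$. From $\gamma\|v-Q_{j_0}v\|\leq\|AQ_{j_0}v\|\leq\|Q_{j_0}v\|$, this contribution is at least $\gamma\|v\|/2$.

Now let $j\neq j_0$. The hypothesis gives $\|Q_j'Ax\|\geq\gamma\|Q_jx\|$. By \eqref{slabs}, for all but at most $2\omega M$ values of $l$, the first entry attains each maximum at $x$. That entry is the same at $x+v$, so these terms cannot decrease. Each remaining term decreases by at most $|(Q_jv)_i|$. Altogether,
\[
F_1(x+v)-F_1(x)\geq\big(\gamma/2-2\omega J\sqrt n\big)\|v\|=\gamma\|v\|/4.
\]
Finally, let $\Phi_2=(\beta_0I-\Phi_1^T\Phi_1)^{1/2}$. Then $\|\Phi_2v\|_1\leq\sqrt{n\beta_0}\|v\|=\gamma\|v\|/8$. Hence the Parseval frame $\Phi=[\Phi_1;\Phi_2]/\sqrt{\beta_0}$ satisfies $F(x+v)>F(x)$ for all $v\in K\setminus\{0\}$.
\end{proof}

\begin{corollary}\label{jump}
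Let $A$ be Gaussian, and let $N_*(A)$ be the least number of rows of a matrix that recovers at least half of the $k$-patterns. With probability at least $1-e^{-cn}$,
\[
N_*(A)\leq n\quad\text{if }\delta>\psi(\epsilon),\qquad\quad e^{cn}\leq N_*(A)\leq e^{Cn}\quad\text{if }2\epsilon\leq\delta<\psi(\epsilon).
\]
Moreover, if $m\geq2k$, then with the same probability a Parseval frame with at most $e^{Cn}$ rows recovers all of $\Sigma_k$. With this frame, ADMM-DAD attains arbitrarily small true loss for every distribution on $\mathcal X$.
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{kinematic}(ii) and Markov's inequality, since recovery by $\Phi=I$ depends only on the sign pattern. The lower bound is Theorem~\ref{exact}.

Let $m\geq2k$ and normalize the entries of $A$ to unit variance. A given column lies within distance $4^{-n}$ of the span of $2k-1$ other given columns with probability at most $4^{-n}$. So, with probability at least $1-n2^{-n}$, we have $\|Ax\|\geq4^{-n}\|x\|_\infty$ on $\Sigma_{2k}$. Also, $\|A\|_{\opnorm}\leq2^n$ with probability at least $1-n^24^{-n}$. Apply Theorem~\ref{construct} to $2^{-n}A$, with $J\leq2^n$ and $\gamma=8^{-n}/\sqrt n$. The last assertion follows from \eqref{limit}, whose proof is valid for every frame.
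\end{proof}

\begin{remark}
The experiments of \cite{kp} use $\delta=1/4$. At this ratio, subexponential redundancy cannot raise the recoverable sparsity above the value $k/n\approx0.067$ of $\ell_1$-minimization. Exponential redundancy reaches $k/n=0.125$, beyond which no decoder recovers all of $\Sigma_k$.
\end{remark}

\noindent\textbf{Comparison with related work}: The closest lower bound is that of Celentano and Montanari \cite{cm}. It covers convex penalties that are permutation invariant and independent of the Gaussian matrix, and it gives precise asymptotic errors, which we do not. The idea that the convex hull of the permutations of the signal is the tightest symmetric relaxation appears there, and Lemma~\ref{major} is in the same spirit. Traonmilin, Gribonval and Vaiter \cite{tgv} prove that the $\ell_1$-norm is optimal for criteria based on the restricted isometry property, which by design do not depend on $A$. The sampling rates for \eqref{abp} in \cite{kr}, \cite{genzel} concern a fixed $\Phi$. In contrast, Theorems~\ref{exact} and~\ref{risk} allow an arbitrary dependence on $A$, assume no symmetry, and still give the exact threshold.

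Kelner, Koehler, Meka and Rohatgi \cite{kkmr} prove lower bounds for programs of the form \eqref{abp}, and their arguments also distinguish sparse from dense rows. Their measurements have specially constructed ill-conditioned covariances, and the operator may depend on the covariance but not on the sampled matrix. Zhang, Wainwright and Jordan \cite{zwj} treat coordinate-separable penalties on a worst-case design. On the positive side, Theorem~\ref{construct} is related to the fact that continuous maps can be realized by parametric convex programs \cite{bdn}; our construction achieves exact recovery with a penalty $\|\Phi x\|_1$ and a bounded number of rows.

\section{Conclusion and Future Work}

In this paper, we determined how much redundancy a learned analysis operator needs in order to recover sparse signals from fewer Gaussian measurements than $\ell_1$-minimization. With subexponential redundancy, the Donoho--Tanner curve remains the exact threshold for the recovery of sign patterns, even though the operator is adapted to the measurement matrix. The same curve separates an exponentially small true loss of ADMM-DAD from an inverse polynomial one, at every depth. With exponential redundancy, Parseval frames reach the information-theoretic limit for uniform recovery. For sparse signals, then, the frame property by itself does not lower the sampling threshold.

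Our lower bounds have a definite scope. Theorem~\ref{exact} asks for recovery at all amplitudes, and Theorem~\ref{risk} uses a distribution that mixes amplitude scales. They do not exclude gains for a particular amplitude distribution or for data with further structure, nor a smaller nonzero loss below the threshold. They are therefore compatible with the experiments of \cite{kp}. We have not optimized the constants, and we do not know whether the loss can actually decay polynomially in $\chi$ below the threshold. It would also be interesting to treat sublinear sparsity, and networks whose analysis operator changes from layer to layer.

\end{document}
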